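# The quantum Jensen–Shannon divergence is a logarithmic factor away from every kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well a positive definite kernel can represent the quantum Jensen–Shannon divergence. On $n\times n$ density matrices the best approximation factor is $\Theta(\log n)$, and an explicit kernel attains it. The lower bound holds even for interactive protocols that exchange $n^{1/7}$ bits. The factor is also logarithmic for graphs compared through quantum walks, and the quantum Jensen–Shannon graph kernel is indefinite at every bandwidth. In addition, we find the best factor, up to constants, for the quantum Jensen–Tsallis divergence of every order $\alpha\in(0,2)$.

**Key words:** Kernel methods, quantum Jensen–Shannon divergence, sketching, quantum walk, graph kernel.

## 1. Introduction

The Jensen–Shannon divergence is a standard way of comparing histograms in machine learning. It is a squared Hilbert distance [9], and so are its Tsallis versions [3, 16]. It therefore yields positive definite kernels, random features and short sketches [1].

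Graphs, covariance descriptors and quantum states are often represented by density matrices instead. The corresponding quantum divergence is the basis of a family of graph kernels built on quantum walks [2, 4].

Briët and Harremoës [3] asked whether the quantum divergences of order $\alpha\in(0,2]$ are also squared Hilbert distances. Virosztek [20] restated the question for the Shannon case $\alpha=1$, and Zhang [21] recently answered that case in the negative.

A counterexample to exact embedding leaves the algorithmic question open. If the divergence were within a constant factor of a kernel distance, then sketching and approximate nearest neighbor search would carry over from histograms with a constant loss. To our knowledge, neither a lower bound growing with the dimension nor a finite upper bound on this factor has been published.

We settle the question with matching bounds. The lower bound compares two perturbations of a random subspace: one replaces a few directions, and the other tilts all directions slightly. The entropy separates them by a logarithmic factor, whereas kernels and short protocols cannot.

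Section 2 fixes the notation, and Section 3 reviews earlier work and formulates the problem. The results are stated in Section 4 and proven in Section 5. Section 6 concludes.

## 2. Terms and notations

The set of $n\times n$ complex positive semidefinite matrices of trace one is denoted by $\mathcal D_n$. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_1$ for the trace norm. We abbreviate $A+tI$ to $A+t$. The positive constants $c,C$ may change from line to line and depend at most on $\alpha$.

For $\alpha\in(0,2)$ we set
$$\ln_\alpha y=\int_1^y u^{-\alpha}\,du,\qquad f_\alpha(x)=-x\ln_\alpha(1/x),\qquad f_\alpha(0)=0 .$$
Thus $f_1(x)=x\log x$ and $f_\alpha''(x)=\alpha x^{\alpha-2}$.

A positive definite kernel $\kappa$ with feature map $\Phi$ has the *squared distance* $d_\kappa(x,y)=\|\Phi(x)-\Phi(y)\|^2$. By Schoenberg's theorem [18], a symmetric function $d$ vanishing on the diagonal has this form if and only if $\sum c_ic_jd(x_i,x_j)\le0$ whenever $\sum c_i=0$.

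We use two standard facts about Gaussian variables.

- **(G1)** A polynomial $p$ of degree at most three in standard Gaussians satisfies $\|p\|_{L^{2q}}\le(2q)^{3/2}\|p\|_{L^2}$ for $q\ge1$ [11]. By Minkowski's inequality, this also holds for vector-valued $p$.
- **(G2)** The largest singular value of a standard Gaussian $p\times k$ matrix, $p\ge k$, is at most $\sqrt p+2\sqrt k$, and the smallest is at least $\sqrt p-2\sqrt k$. Each bound fails with probability at most $e^{-k/2}$ [7].

## 3. Background

### 3.1. Quantum Jensen divergences

For positive semidefinite $A,B$, let
$$J_\alpha(A,B)=\tfrac12\operatorname{tr}f_\alpha(A)+\tfrac12\operatorname{tr}f_\alpha(B)-\operatorname{tr}f_\alpha\Bigl(\frac{A+B}2\Bigr).$$
The quantum Jensen–Shannon divergence is $J=J_1$. Each $J_\alpha$ is unitarily invariant, additive over direct sums, and homogeneous of degree $\alpha$.

The divergence is a squared Hilbert distance on qubits and on pure states [3]. Its square root is a metric in every dimension [19, 20]. The proofs of the latter fact write the divergence as an integral of log-determinant divergences, and we use that representation too.

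Polynomial lower bounds are known for $(1+\epsilon)$-approximation of spectral sums in streams [15]. For norms, sketching lower bounds can be derived from non-embeddability [6]. Our setting differs from both, because the approximation factor is unbounded and $\sqrt J$ does not come from a norm.

### 3.2. The quantum walk kernel

Let $G$ be a connected simple graph with Laplacian $L=\sum_\lambda\lambda\Pi_\lambda$. Let $\psi$ be the unit vector whose entries are proportional to the square roots of the degrees. The long-time average of the quantum walk $e^{-\mathrm iLt}\psi$ is the density matrix
$$\rho_G=\sum_\lambda\Pi_\lambda\psi\psi^{\rm T}\Pi_\lambda .$$
We write $J(G,G')=J(\rho_G,\rho_{G'})$, padding the smaller matrix with zeros. The unaligned kernel of Bai, Rossi, Torsello and Hancock [2] is $\exp(-\beta J(G,G'))$ with $\beta>0$.

Indefiniteness of quantum walk kernels has been cited as a reason for new constructions [5]. We know of no earlier proof for this kernel that covers every $\beta$.

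The set of connected simple graphs with vertex set $\{1,\dots,N'\}$, where $2\le N'\le N$, is denoted by $\mathcal G_N$.

### 3.3. Formulation and settings

**Definition 3.1.** A kernel $\kappa$ *approximates $J_\alpha$ within the factor $D\ge1$* if $d_\kappa\le J_\alpha\le D\,d_\kappa$. The infimum of such factors on $\mathcal D_n$ is denoted by $D_\alpha(n)$.

**Definition 3.2.** Two players hold one input each and share random coins. They *approximate $J$ within $D\ge1$ with $s$ bits* if, for every $\delta>0$, there is a protocol with the following properties:

- it exchanges at most $s$ bits, the last of which is the answer;
- it accepts with probability at least $2/3$ when $J\le\delta$;
- it accepts with probability at most $1/3$ when $J>D\delta$.

All messages are measurable functions. A sketch is the special case in which each player summarizes its input independently.

## 4. Main results

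**Theorem 4.1.** *Let $\alpha\in(0,2)$. For all $n\ge2$,*
$$c\,\ln_\alpha n\le D_\alpha(n)\le C\,\ln_\alpha n .$$
*The upper bound is attained by a constant multiple of $H+K$, where $H$ and $K$ are the squared Hilbert distances*
$$H(A,B)=\|A^{\alpha/2}-B^{\alpha/2}\|^2,\qquad K(A,B)=\int_0^\infty\Bigl(1-\frac{\det(A+t)\det(B+t)}{\det(\frac{A+B}2+t)^2}\Bigr)t^{\alpha-1}dt .$$
*In addition, $D_\alpha(n)>1$ for all $n\ge3$.*

**Remark 4.1.** The factor has order $n^{1-\alpha}$ for $\alpha<1$, has order $\log n$ for $\alpha=1$, and is bounded for $\alpha>1$. In particular, the Hilbert space distortion of the metric $\sqrt J$ is $\Theta(\sqrt{\log n})$. The last assertion answers the question of [3] for every $\alpha\in(0,2)$. The negative answer for $\alpha=1$ is due to [21].

In the Shannon case, the lower bound is not specific to kernels.

**Theorem 4.2.** *If $J$ can be approximated within $D$ on $\mathcal D_n$ with $s$ bits, then*
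$$D\ge c\log(n/s^6).$$
*Conversely, a constant number of bits suffices for $D=C\log n$.*

Thus $n^{1/7}$ bits improve on a constant-size sketch by at most a constant factor. For diagonal matrices, by contrast, every fixed $D>1$ is attainable with a number of bits independent of $n$.

**Theorem 4.3.** *The following statements hold for graphs.*

1. *As $N\to\infty$, the best factor within which a kernel approximates $J$ on $\mathcal G_N$ is $\Theta(\log N)$. The lower bound also holds for protocols with at most $N^{1/50}$ bits.*
2. *Let $\varphi$ have a finite negative right derivative at $0$. Then $\varphi(J(G,G'))$ fails to be positive definite on some finite family of connected simple graphs with a common vertex set. This applies to $\exp(-\beta J)$ for every $\beta>0$.*

## 5. Proofs of Theorems 4.1–4.3

Subsections 5.1–5.4 prove Theorem 4.1. The other two theorems are proven in Subsections 5.5 and 5.6.

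### 5.1. Construction of the kernel

Put $M=(A+B)/2$, $X=(A-B)/2$ and $\gamma_\alpha=\alpha/(\Gamma(\alpha)\Gamma(2-\alpha))$. We have
$$f_\alpha''(x)=\gamma_\alpha\int_0^\infty(x+t)^{-2}t^{\alpha-1}dt .$$
Integrating twice from $x=1$, and noting that affine terms cancel in $J_\alpha$, we obtain
$$J_\alpha=\gamma_\alpha\int_0^\infty S_t\,t^{\alpha-1}dt,\qquad S_t=\frac12\log\frac{\det(M+t)^2}{\det(A+t)\det(B+t)} .\tag{5.1}$$
Zero eigenvalues are covered by monotone convergence.

**Lemma 5.1.** *$H+K$ is a squared Hilbert distance, and $H+K\le CJ_\alpha$.*

*Proof.* Since $1-e^{-2S_t}\le2S_t$, we have $K\le2J_\alpha/\gamma_\alpha$. As for the Bhattacharyya kernel of Gaussians [12], consider the unit vectors in $L^2(\mathbb C^{n\times2})$ given by
$$\Psi_t(A)(Z)=\pi^{-n}\det(A+t)\exp\bigl(-\tfrac12\operatorname{tr}Z^*(A+t)Z\bigr).$$
They satisfy $\langle\Psi_t(A),\Psi_t(B)\rangle=e^{-2S_t}$. Hence
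$$A\mapsto\bigl(2^{-1/2}(\Psi_t(A)-\Psi_t(0))\bigr)_{t>0},$$
with the weight $t^{\alpha-1}dt$, is a feature map for $K$. Its values have finite norm because $K(A,0)<\infty$. The map $A\mapsto A^{\alpha/2}$ is a feature map for $H$.

It remains to bound $H$. Restricting to the range of $M$, we may assume $M\succ0$. For $Z\succ0$, let
$$q(Z)=\gamma_\alpha\int_0^\infty\operatorname{tr}\bigl[(X(Z+t)^{-1})^2\bigr]t^{\alpha-1}dt .$$
This function is decreasing in the semidefinite order and homogeneous of degree $\alpha-2$. For $|\tau|<1$, the matrix $M_\tau=M+\tau X$ satisfies $(1-|\tau|)M\preceq M_\tau\preceq2M$. The second derivative of $\operatorname{tr}f_\alpha(M_\tau)$ is $q(M_\tau)$. Therefore
$$J_\alpha=\frac12\int_{-1}^1(1-|\tau|)\,q(M_\tau)\,d\tau\ge2^{\alpha-3}q(M).$$

Work in an eigenbasis of $M_\tau$, with eigenvalues $m_i$. The $(i,j)$ entry of $\frac d{d\tau}M_\tau^{\alpha/2}$ is $X_{ij}$ times the divided difference of $x^{\alpha/2}$ at $m_i,m_j$. That divided difference is at most $\max(m_i,m_j)^{\alpha/2-1}$. Thus
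$$\Bigl\|\frac d{d\tau}M_\tau^{\alpha/2}\Bigr\|^2\le\sum_{i,j}|X_{ij}|^2\max(m_i,m_j)^{\alpha-2}\le\frac{q(M_\tau)}\alpha\le\frac{(1-|\tau|)^{\alpha-2}q(M)}\alpha .$$
Taking square roots and integrating over $\tau$ gives $H\le16q(M)/\alpha^3\le CJ_\alpha$. ∎

**Lemma 5.2.** *For $n\ge2$, we have $J_\alpha\le C(\ln_\alpha n)(H+K)$.*

*Proof.* Let $y_i\in(-1,1)$ be the eigenvalues of $(M+t)^{-1/2}X(M+t)^{-1/2}$. Then
$$2S_t=\sum_i\log\Bigl(1+\frac{y_i^2}{1-y_i^2}\Bigr),\qquad R_t:=\operatorname{tr}\bigl[X(A+t)^{-1}X(B+t)^{-1}\bigr]=\sum_i\frac{y_i^2}{1-y_i^2}.$$
It follows that
$$\log(1+R_t)\le2S_t\le n\log(1+R_t/n)\le R_t ,\tag{5.2}$$
and the first inequality gives
$$\int_0^\infty\min(1,R_t)\,t^{\alpha-1}dt\le2K.\tag{5.3}$$

Take orthonormal eigenbases $Au_i=a_iu_i$ and $Bv_j=b_jv_j$. Set
$$x_{ij}=u_i^*Xv_j=\tfrac12(a_i-b_j)u_i^*v_j,\qquad\mu_{ij}=\max(a_i,b_j).$$
Pairs with $\mu_{ij}=0$ have $x_{ij}=0$ and are omitted. Expanding in these bases, and using the mean value theorem for the inequality, we have
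$$R_t=\sum_{i,j}\frac{|x_{ij}|^2}{(a_i+t)(b_j+t)},\qquad H_0:=\sum_{i,j}|x_{ij}|^2\mu_{ij}^{\alpha-2}\le\frac H{\alpha^2}.\tag{5.4}$$

If $\alpha>1$, then (5.1), (5.2) and (5.4) give
$$J_\alpha\le C\sum_{i,j}|x_{ij}|^2\int_0^\infty\frac{t^{\alpha-2}}{\mu_{ij}+t}\,dt\le CH_0 ,$$
which is the claim.

Now let $\alpha\le1$, and put $t_*=\inf\{t>0:R_t\le1\}$. The function $R_t$ is nonincreasing. By (5.2) and (5.3), the range $t>t_*$ contributes at most $CK$ to (5.1), and $t_*^\alpha\le CK$.

For $0<t<t_*$, we split the sum defining $R_t$ in (5.4). A term with $\mu_{ij}\ge t_*$ is at most $2t_*/t$ times its value at $t_*$. A term with $\mu_{ij}<t_*$ is at most $|x_{ij}|^2\mu_{ij}^{\alpha-2}t_*^{1-\alpha}/t$. Hence
$$R_t\le z/t,\qquad z:=2t_*+t_*^{1-\alpha}H_0\le C(H+K)^{1/\alpha}.$$
Using $t_*\le z$, (5.2) and the substitution $t=zv/n$, we obtain
$$\int_0^{t_*}S_t\,t^{\alpha-1}dt\le\frac{z^\alpha n^{1-\alpha}}2\int_0^n\log(1+1/v)\,v^{\alpha-1}dv .$$
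The last integral is bounded in $n$ if $\alpha<1$, and is at most $2+\log n$ if $\alpha=1$. ∎

These two lemmas prove the upper bound of Theorem 4.1.

### 5.2. Perturbation of a double eigenvalue

We show that $D_\alpha(3)>1$; larger $n$ follow by padding. For $0<x<1/2$ and small $y,z$, consider
$$\rho(x,y,z)=\begin{pmatrix}x+y&z\\z&x-y\end{pmatrix}\oplus(1-2x).$$
The double eigenvalue splits into $x\pm r$, where $r^2=y^2+z^2$. Writing $f=f_\alpha$, the function $\Theta=\operatorname{tr}f(\rho)$ is analytic, with
$$\Theta=f(1-2x)+2f(x)+f''(x)r^2+\tfrac1{12}f^{(4)}(x)r^4+\cdots .$$
Let $\mathcal P=\partial_y^2+\partial_z^2-2\partial_x^2$. The planar Laplacian maps $r^2$ to $4$ and $r^4$ to $16r^2$, so
$$\mathcal P^2\Theta(x,0,0)=-\tfrac83f^{(4)}(x)+64f^{(4)}(1-2x).$$
This is negative for small $x$, because $f^{(4)}(x)=\alpha(2-\alpha)(3-\alpha)x^{\alpha-4}$.

Take finite-difference approximations of $\mathcal P$ at such a point, with nodes $p_i$ and weights $c_i$ summing to zero. As the mesh tends to zero,
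$$\sum_{i,j}c_ic_jJ_\alpha(\rho(p_i),\rho(p_j))=-\sum_{i,j}c_ic_j\Theta\Bigl(\frac{p_i+p_j}2\Bigr)\longrightarrow-\frac1{16}\mathcal P^2\Theta(x,0,0)>0 .$$
One finite configuration therefore violates Schoenberg's condition strictly. This excludes all factors sufficiently close to $1$.

### 5.3. Two random perturbations of a subspace

Let $V$ be a standard real Gaussian $10k\times k$ matrix, and let $P_V$ be the orthogonal projection onto its column space. We use two operations, both of which preserve the law of $V$.

- A *refresh* draws a uniform unit vector $u\in\mathbb R^k$ and replaces $Vu$ by an independent standard Gaussian vector, keeping $V(I-uu^{\rm T})$.
- A *diffusion for time $t$* replaces $V$ by $e^{-t}V+\sigma Z$, where $\sigma^2=1-e^{-2t}$ and $Z$ is an independent standard Gaussian matrix.

**Lemma 5.3.**

1. *If $W$ arises from $V$ by $j$ refreshes, then $J_\alpha(P_V,P_W)\le j$ almost surely.*
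2. *If $W$ arises by a diffusion for time $\varepsilon\le1/2$, then $J_\alpha(P_V,P_W)\ge\frac{\varepsilon k}{144}\ln_\alpha\frac{144}\varepsilon$.*
3. *If $W$ arises by $j$ refreshes and then a diffusion for time $\varepsilon^2$, where $\varepsilon\le1/12$, then $J(P_V,P_W)\le j+17\varepsilon k$.*

*Statements 2 and 3 each hold with probability at least $1-2e^{-k/2}$.*

*Proof.* Let $\theta_1,\dots,\theta_k\in[0,\pi/2]$ be the principal angles between the two column spaces. Their sines are the singular values of $I-P_V$ restricted to the range of $W$. Apart from zeros, the eigenvalues of $(P_V+P_W)/2$ are $\cos^2(\theta_i/2)$ and $\sin^2(\theta_i/2)$. Hence
$$J_\alpha(P_V,P_W)=\sum_ih_\alpha\bigl(\sin^2(\theta_i/2)\bigr),\qquad h_\alpha(x)=-f_\alpha(x)-f_\alpha(1-x).$$
On $[0,1/2]$, the function $h_\alpha$ is increasing and satisfies $x\ln_\alpha(1/x)\le h_\alpha(x)\le\ln_\alpha2\le1$. Also, $h_1(x)\le2\sqrt x$.

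In statement 1, $V-W$ has rank at most $j$, so at most $j$ angles are nonzero.

In statement 2, $(I-P_V)W=\sigma(I-P_V)Z$ with $\sigma^2\ge\varepsilon$. Given $V$, the matrix $(I-P_V)Z$ is isometric to a standard Gaussian $9k\times k$ matrix. By (G2), its least singular value is at least $\sqrt k$, and $\|W\|_{\rm op}\le6\sqrt k$. Thus $\sin\theta_i\ge\sigma/6$ and $\sin^2(\theta_i/2)\ge\varepsilon/144$ for every $i$.

In statement 3, let $V'$ be the matrix after the refreshes. For $x\in\ker(V-V')$, (G2) gives
$$\|(I-P_V)Wx\|\le6\sigma\sqrt k\,\|x\|,\qquad\|Wx\|\ge\sqrt k\,\|x\|,$$
where $\sigma^2\le2\varepsilon^2$. By the min–max principle, at least $k-j$ angles satisfy $\sin^2\theta_i\le72\varepsilon^2$. Each of them contributes at most $2\sqrt{72}\,\varepsilon\le17\varepsilon$. ∎

We next write the two operations as operators on Gaussian $L^2$. Let $\partial_{ia}=\partial/\partial V_{ia}$, with adjoint $z_{ia}=V_{ia}-\partial_{ia}$, so that $[\partial_{ia},z_{jb}]=\delta_{ij}\delta_{ab}$. Define
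$$E_{ab}=\sum_iz_{ia}\partial_{ib},\qquad\mathcal N=\sum_aE_{aa},\qquad\mathcal N_u=\sum_{a,b}u_au_bE_{ab}.$$
The operator $\mathcal N$ counts the total Hermite degree, and $\mathcal N_u$ counts the degree in the variables $Vu$.

The diffusion has Markov operator $e^{-t\mathcal N}$. The refresh has Markov operator $I-\mathcal R$, where
$$\mathcal R=\mathbb E_u\mathbf 1[\mathcal N_u\ge1].$$
Consequently $e^{-\lambda\mathcal R}$ performs a Poisson number of refreshes with mean $\lambda$. The self-adjoint operators $\mathcal R$ and $\mathcal N$ commute with each other and with the substitutions $V\mapsto VO$ for orthogonal $O$. Finally, $\mathbb E_u\mathcal N_u=\mathcal N/k$.

### 5.4. Lower bound for kernels

**Lemma 5.4.** *We have $I-e^{-\mathcal N/k}\preceq5\mathcal R$.*

*Proof.* It suffices to consider a unit vector $F$ of Hermite degree $d\ge1$. Put $y=d/k$. The fourth moments of $u$ give
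$$k(k+2)\,\mathbb E_u\mathcal N_u^2=\mathcal N^2+\sum_{a,b}E_{ab}E_{ab}+\sum_{a,b}E_{ba}E_{ab}.$$
Since $E_{ab}^*=E_{ba}$, the quadratic form of each sum at $F$ is at most $\sum_{a,b}\|E_{ab}F\|^2$. By the commutation rule and the Cauchy–Schwarz inequality,
$$\sum_{a,b}\|E_{ab}F\|^2=kd+\sum_{i,j,a,b}\langle\partial_{ib}\partial_{ja}F,\partial_{ia}\partial_{jb}F\rangle\le kd+d(d-1).$$
Therefore $\langle F,\mathbb E_u\mathcal N_u^2F\rangle\le2y+3y^2$.

For every integer $m\ge0$ and real $\lambda$, we have $\mathbf 1[m\ge1]\ge2\lambda m-\lambda^2m^2$. Taking $\lambda=1/(2+3y)$ gives
$$\langle F,\mathcal RF\rangle\ge\frac y{2+3y}\ge\frac{\min(1,y)}5\ge\frac{1-e^{-y}}5 .\qquad∎$$

Suppose that a kernel with feature map $\Phi$ approximates $J_\alpha$ within $D$ on $\mathcal D_n$. Since $D\ge1$, we may assume $n\ge20$. Put $k=\lfloor n/10\rfloor$ and $F(V)=k^{\alpha/2}\Phi(P_V/k)$, padding $P_V$ with zeros.

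The inequality $d_\kappa\le J_\alpha$ makes $\Phi$ continuous, so $F$ is bounded, measurable and has separable range. By homogeneity,
$$\|F(V)-F(W)\|^2\le J_\alpha(P_V,P_W)\le D\,\|F(V)-F(W)\|^2 .$$
Let $W$ arise from $V$ by a diffusion for time $1/k$, and $W'$ by one refresh. We apply Lemma 5.4 to each coordinate of $F$ and use Lemma 5.3, noting that $1-2e^{-k/2}>1/4$. This gives
$$\frac{\ln_\alpha(144k)}{576\,D}\le\mathbb E\|F(V)-F(W)\|^2\le5\,\mathbb E\|F(V)-F(W')\|^2\le5 .$$
As $144k\ge n$, the proof of Theorem 4.1 is complete.

### 5.5. Bounds for protocols

We begin with the usual binary random features (compare [17]).

**Lemma 5.5.** *If a kernel approximates $J$ within $D$, then $J$ can be approximated within $4D$ with a constant number of bits.*

*Proof.* The players share a standard Gaussian linear functional $\xi$ on the feature space and a uniform phase $\phi$. A player holding $x$ sends the sign of $\cos(\xi(\Phi(x))/\sqrt\delta+\phi)$. The two signs differ with probability
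$$\frac12-\frac4{\pi^2}\sum_{m\ge1\text{ odd}}m^{-2}e^{-m^2d_\kappa/(2\delta)},$$
which is strictly increasing in $d_\kappa/\delta$. A constant number of repetitions separates $d_\kappa\le\delta$ from $d_\kappa>4\delta$. ∎

With Theorem 4.1, this proves the converse part of Theorem 4.2.

For the lower bound, we interpolate between the two perturbations. Fix $\varepsilon\in(0,1)$ and define
$$T_v=\exp\bigl(-2\varepsilon k(1-v)\mathcal R-\varepsilon v\mathcal N\bigr),\qquad\varepsilon\le v\le1 .$$
Let $p(v)$ be the probability that a given protocol accepts $(P_V,P_W)$ when $W$ arises from $V$ by $T_v$.

**Lemma 5.6.** *There is an absolute constant $C_0\ge1$ such that every $s$-bit protocol satisfies*
$$|p(1)-p(\varepsilon)|\le\frac{C_0s^6}{k\varepsilon^4}.$$

*Proof.* By averaging, we may assume that the protocol is deterministic. It has at most $2^s$ transcripts $\omega$, and the indicator of each has the form $f_\omega(V)g_\omega(W)$. These functions depend only on the column spaces.

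*Step 1: reduction to a third derivative.* Fix $v$ and put
$$t=\varepsilon v/2,\qquad F_\omega=e^{-t\mathcal N}e^{-2\varepsilon k(1-v)\mathcal R}f_\omega,\qquad G_\omega=e^{-t\mathcal N}g_\omega .$$
After null transcripts are discarded, these functions are smooth, take values in $(0,1]$, and are invariant under $V\mapsto VO$. Because the operators are Markov,
$$\sum_\omega F_\omega(V)G_\omega(V')=1\quad\text{for all }V,V'.\tag{5.5}$$
For $\tau\in[0,1]$, define
$$a(\tau)=\sum_{\omega\text{ accepting}}\mathbb E_u\langle F_\omega,\tau^{\mathcal N_u}G_\omega\rangle .$$
The factors $e^{-t\mathcal N}$ justify termwise differentiation of the Hermite expansions. We obtain
$$p'(v)=\varepsilon k\sum_{\omega\text{ accepting}}\langle F_\omega,(2\mathcal R-\mathcal N/k)G_\omega\rangle=\varepsilon k\bigl(2a(1)-2a(0)-a'(1)\bigr).$$

Invariance under $O=I-2uu^{\rm T}$ means that $F_\omega$ and $G_\omega$ are even in $Vu$. Hence $a'(0)=0$. The error bound of the trapezoidal rule, applied to $a'$, now gives
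$$|p'(v)|\le\frac{\varepsilon k}6\sup_{0\le\tau\le1}|a'''(\tau)| .\tag{5.6}$$

Let $\nabla_u$ be the gradient in the variables $Vu$. Let $V'$ be obtained from $V$ by replacing $Vu$ with $\tau Vu+\sqrt{1-\tau^2}\,\xi$, where $\xi$ is an independent standard Gaussian vector. The Hermite expansion gives
$$a'''(\tau)=\sum_{\omega\text{ accepting}}\mathbb E\bigl\langle\nabla_u^3F_\omega(V),\nabla_u^3G_\omega(V')\bigr\rangle .\tag{5.7}$$

*Step 2: a pointwise estimate.* This step is a Gaussian level inequality, of the kind used in communication complexity in [10]. Let $F=e^{-t\mathcal N}f$ with $0\le f\le1$. Gaussian integration by parts gives
$$\nabla^3F(V)=(e^{2t}-1)^{-3/2}\,\mathbb E\bigl[f(e^{-t}V+\sigma Z)\,\mathrm{He}_3(Z)\bigr],$$
where $\mathrm{He}_3$ is the third Hermite tensor. Its inner product with any unit tensor has $L^2$ norm at most $\sqrt6$. Hölder's inequality and (G1) therefore yield
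$$\|\nabla^3F(V)\|\le C(s/t)^{3/2}F(V)^{1-1/(2s)} .\tag{5.8}$$

Fix $V$ and write $\nabla_u^3F(V)=Y(u)=\sum_{a,b,c}u_au_bu_cY_{abc}$. Here $Y_{abc}\in(\mathbb R^{10k})^{\otimes3}$ and $\|Y\|^2:=\sum\|Y_{abc}\|^2=\|\nabla^3F(V)\|^2$.

For a standard Gaussian $g\in\mathbb R^k$, Wick's formula expresses $\mathbb E\|Y(g)\|^2$ as a sum of fifteen terms. Six of them pair the indices of one copy of $Y$ with those of the other, and each is at most $\|Y\|^2$. The other nine contain one partial trace in each copy, and each is at most $k\|Y\|^2$. Thus $\mathbb E\|Y(g)\|^2\le15k\|Y\|^2$.

Now $g=\|g\|u$ with independent factors, and $\mathbb E\|g\|^{6s}\ge k^{3s}$. By (G1),
$$\bigl(\mathbb E_u\|Y(u)\|^{2s}\bigr)^{1/(2s)}\le Cs^{3/2}\|Y\|/k .$$
Combining this with (5.8), we have for every $V$
$$F(V)\,\mathbb E_u\Bigl(\frac{\|\nabla_u^3F(V)\|}{F(V)}\Bigr)^{2s}\le\Lambda^{2s},\qquad\Lambda=\frac{Cs^3}{k\,t^{3/2}} .\tag{5.9}$$

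*Step 3: summation over transcripts.* By (5.5), weighting the law of $(u,V,V')$ by $F_\omega(V)G_\omega(V')$ defines a probability measure $\nu$ on the quadruples $(\omega,u,V,V')$. Put
$$U=\frac{\|\nabla_u^3F_\omega(V)\|}{F_\omega(V)},\qquad U'=\frac{\|\nabla_u^3G_\omega(V')\|}{G_\omega(V')}.$$
Under the unweighted law, $u$ is independent of $V$, and $u$ is also independent of $V'$. Using $G_\omega\le1$ and (5.9), we get $\mathbb E_\nu U^{2s}\le2^s\Lambda^{2s}$. The same bound holds for $U'$.

By (5.7) and Hölder's inequality, $|a'''(\tau)|\le\mathbb E_\nu[UU']\le2\Lambda^2$. Then (5.6) gives
$$|p'(v)|\le\frac{Cs^6}{k\varepsilon^2v^3}.$$
Integration over $[\varepsilon,1]$ proves the lemma. ∎

The next lemma allows an additive error, which we need for graphs.

**Lemma 5.7.** *Let $\tilde J$ be a function of pairs of rank-$k$ orthogonal projections on $\mathbb R^{10k}$ with $|\tilde J-J|\le1$. If $\tilde J$ can be approximated within $D$ with $s$ bits, then $D\ge c\log(20k/s^6)$.*

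*Proof.* Set $\varepsilon=(10C_0s^6/k)^{1/4}$. If $\varepsilon>1/12$, then $k/s^6$ is bounded and the claim follows from $D\ge1$. Otherwise $k>10^5$ and $\varepsilon k>144$.

Under $T_\varepsilon$, Markov's inequality shows that there are at most $200\varepsilon k$ refreshes with probability at least $0.99$. By Lemma 5.3, $\tilde J\le\delta:=218\varepsilon k$ with probability at least $0.98$. Under $T_1$, the same lemma gives $\tilde J\ge\frac{\varepsilon k}{144}\log\frac1\varepsilon$ with probability at least $0.99$.

Suppose that $D<\log(1/\varepsilon)/(144\cdot218)$. Then the protocol for the threshold $\delta$ has $p(\varepsilon)\ge0.65$ and $p(1)\le0.35$. Lemma 5.6 bounds the difference by $0.1$, a contradiction. Hence $D\ge c\log(1/\varepsilon)$, which implies the claim. ∎

To prove Theorem 4.2, we may assume $n\ge10$. We take $k=\lfloor n/10\rfloor$, restrict the inputs to the matrices $P/k$, and apply Lemma 5.7 with $\tilde J(P,Q)=kJ(P/k,Q/k)=J(P,Q)$.

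### 5.6. Realization by graphs

**Lemma 5.8.** *For all large $k$, there are an integer $d_0=O(k^7)$ and a measurable map $P\mapsto\sigma_P$, from the rank-$k$ orthogonal projections on $\mathbb R^{10k}$ to a finite set of density matrices, such that*
$$|(k+1)J(\sigma_P,\sigma_Q)-J(P,Q)|\le1.\tag{5.10}$$
*Moreover, for each integer $d\ge d_0$ there are connected simple graphs $G_d(P)$ on $2d(10k+2)$ vertices such that*
$$J(G_d(P),G_d(Q))=\eta_d\,J(\sigma_P,\sigma_Q),\tag{5.11}$$
*where $\eta_d>0$ is independent of $P,Q$ and tends to zero as $d\to\infty$.*

*Proof.* Put $m=10k+2$ and $b=m^5$. In $\mathbb R^m$, let $e=m^{-1/2}(1,\dots,1)^{\rm T}$. Let $v$ be the normalized projection of the first coordinate vector onto $e^\perp$. We identify $\{e,v\}^\perp$ with $\mathbb R^{10k}$.

*Step 1: a weighted graph.* The projection $\hat P=vv^{\rm T}+P$ has rank $k+1$. Choose, measurably in $P$, an orthonormal basis $u_1,\dots,u_{k+1}$ of its range with $u_j^{\rm T}v=(k+1)^{-1/2}$ for every $j$. Put $B=\sum_jj\,u_ju_j^{\rm T}$, so that $Be=0$ and $\|B\|_{\rm op}=k+1$.

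The edge weights $b(k+2-B_{ij})$, $i\ne j$, have the Laplacian
$$L_0=b(k+2)m\,(I-ee^{\rm T})+bB .$$
Its distinct eigenvalues are at least $b$ apart. The vectors $e,u_1,\dots,u_{k+1}$ belong to simple eigenvalues, and the remaining eigenspace is orthogonal to $v$.

Round the weights down to integers $w_{ij}\in[b,b(2k+3)]$, and let $L_w$ be their Laplacian. Then $\|L_w-L_0\|_{\rm op}\le2m$ and $\ker L_w=\mathbb Re$. Define
$$\sigma_P=\sum_\Pi\Pi vv^{\rm T}\Pi ,$$
where $\Pi$ runs over the eigenprojections of $L_w$. This density matrix is supported on $e^\perp$ and takes finitely many values.

*Step 2: perturbation of the eigenprojections.* Surround each eigenvalue of $L_0$ by a circle of radius $b/2$. On these circles, the resolvents of $L_0$ and $L_w$ have norms at most $2/b$ and $4/b$. By the contour integral formula and the resolvent identity [13], the two enclosed spectral projections differ by at most $8m/b$ in operator norm. In particular, they have the same rank.

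The simple eigenvalue associated with $u_j$ therefore contributes $u_ju_j^{\rm T}/(k+1)$ to $\sigma_P$, up to an error of $16m/b$ in trace norm. The multiple eigenvalue may split. However it splits, its total contribution is positive semidefinite with trace at most $(8m/b)^2$, because its unperturbed projection annihilates $v$. Hence
$$\|\sigma_P-\hat P/(k+1)\|_1\le Cm^{-3}.$$

Fannes' inequality [8] states that density matrices of size $m$ at trace-norm distance $\zeta\le1/3$ have entropies within $\zeta\log(m/\zeta)$ of each other. Since $J(\hat P,\hat Q)=J(P,Q)$, we obtain (5.10) for large $k$.

*Step 3: a simple graph.* Let $d\ge d_0:=mb(2k+3)$, and take $m$ classes of $2d$ vertices each. Join classes $i$ and $j$ by the circulant bipartite graph with shifts $0,\dots,w_{ij}-1$. This graph is $w_{ij}$-regular and connected.

Inside each class, add a regular graph that brings the total degree to $d+1$ in the first class and to $d$ in the others. These regular graphs exist because $2d$ is even and the required degrees lie in $[0,2d-1]$. Call the result $G_d(P)$.

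The vectors that are constant on classes form an invariant subspace of its Laplacian. Under the natural isometry with $\mathbb R^m$, the Laplacian acts there as $L_w$. The initial state lies in this subspace and is proportional to $(\sqrt{d+1},\sqrt d,\dots,\sqrt d)$. It therefore equals $\sqrt{1-\eta_d}\,e+\sqrt{\eta_d}\,v$, with $\eta_d$ as claimed. It follows that
$$\rho_{G_d(P)}=(1-\eta_d)\,ee^{\rm T}+\eta_d\,\sigma_P .$$
Additivity and homogeneity of $J$ give (5.11). ∎

We now prove Theorem 4.3. The upper bound in statement 1 is Theorem 4.1 with $n=N$.

For the lower bound, take $d=d_0$. The graphs have $O(k^8)$ vertices, so we can choose $k\ge cN^{1/8}$. By (5.11), a protocol on $\mathcal G_N$ approximates $\tilde J(P,Q)=(k+1)J(\sigma_P,\sigma_Q)$ within the same factor. By (5.10) and Lemma 5.7,
$$D\ge c\log(20k/s^6).$$
This is at least $c\log N$ for large $N$ when $s\le N^{1/50}$. Lemma 5.5 transfers the bound to kernels.

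For statement 2, fix a large $k$. Suppose that $\varphi(J)$ is positive definite on $\{G_d(P)\}_P$ for every $d\ge d_0$. Whenever $\sum c_i=0$, we then have
$$\sum_{i,j}c_ic_j\,\frac{\varphi\bigl(\eta_dJ(\sigma_{P_i},\sigma_{P_j})\bigr)-\varphi(0)}{\eta_d}\ge0 .$$
Letting $d\to\infty$ and using $\varphi'(0)<0$, we find that $J$ satisfies Schoenberg's condition on $\{\sigma_P\}$. By Lemma 5.5, $\tilde J$ can then be approximated within $4$ with a constant number of bits. This contradicts Lemma 5.7 for large $k$, and completes the proof.

## 6. Conclusion

We determined, up to constants, the best factor within which a kernel approximates each quantum Jensen divergence of order $\alpha\in(0,2)$. A bound independent of the dimension exists exactly when $\alpha>1$. In the Shannon case the factor is logarithmic, even for sketches of small polynomial size and for inputs produced by quantum walks on simple graphs.

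We did not optimize the exponent of $s$ in Theorem 4.2. The variant of the graph kernel that minimizes over vertex alignments is also left for future study.

## References

[1] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii and S. Venkatasubramanian, Sketching, embedding and dimensionality reduction in information theoretic spaces. *AISTATS* (2016).

[2] L. Bai, L. Rossi, A. Torsello and E. R. Hancock, A quantum Jensen–Shannon graph kernel for unattributed graphs. *Pattern Recognition* 48 (2015).

[3] J. Briët and P. Harremoës, Properties of classical and quantum Jensen–Shannon divergence. *Phys. Rev. A* 79 (2009).

[4] K. Borgwardt, E. Ghisu, F. Llinares-López, L. O'Bray and B. Rieck, Graph kernels: state-of-the-art and future challenges. arXiv:2011.03854 (2020).

[5] L. Bai et al., HAQJSK: Hierarchical-aligned quantum Jensen–Shannon kernels for graph classification. arXiv:2211.02904 (2022).

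[6] A. Andoni, R. Krauthgamer and I. Razenshteyn, Sketching and embedding are equivalent for norms. *STOC* (2015).

[7] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1 (2001).

[8] M. Fannes, A continuity property of the entropy density for spin lattice systems. *Comm. Math. Phys.* 31 (1973).

[9] B. Fuglede and F. Topsøe, Jensen–Shannon divergence and Hilbert space embedding. *ISIT* (2004).

[10] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf, Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC* (2007).

[11] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press (1997).

[12] T. Jebara, R. Kondor and A. Howard, Probability product kernels. *J. Mach. Learn. Res.* 5 (2004).

[13] T. Kato, *Perturbation Theory for Linear Operators*. Springer (1980).

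[15] Y. Li and D. P. Woodruff, On approximating functions of the singular values in a stream. *STOC* (2016).

[16] A. F. T. Martins, N. A. Smith, E. P. Xing, P. M. Q. Aguiar and M. A. T. Figueiredo, Nonextensive information theoretic kernels on measures. *J. Mach. Learn. Res.* 10 (2009).

[17] M. Raginsky and S. Lazebnik, Locality-sensitive binary codes from shift-invariant kernels. *NIPS* (2009).

[18] I. J. Schoenberg, Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44 (1938).

[19] S. Sra, Metrics induced by Jensen–Shannon and related divergences on positive definite matrices. *Linear Algebra Appl.* 616 (2021).

[20] D. Virosztek, The metric property of the quantum Jensen–Shannon divergence. *Adv. Math.* 380 (2021).

[21] T. Zhang, Metric properties: from $S$-divergence to quantum Jensen divergence. arXiv:2602.08164 (2026).
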